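\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\defeq}{\stackrel{\text{def}}{=}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\sR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\km}{\mathsf{m}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Simultaneous Descent--Ascent with Natural Gradients\\ Converges to the Schr\"odinger Bridge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
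Entropic neural optimal transport (ENOT) computes a Schr\"odinger bridge through a game between the drift of a diffusion and a potential. We prove that simultaneous training of the two players converges globally when the drift follows its natural gradient in function space. In continuous training time, with the potential in a smooth universal kernel space, the last iterate converges to the bridge in KL divergence. This holds for all marginals of finite entropic cost, all learning rates and every bounded H\"older initial drift. If the initial drift is zero, the dynamics is exactly the heavy ball method on the dual problem. If both players start at zero, the marginals have finite second moments and the target has finite entropy, the drift converges uniformly in the regularization $\epsilon\in(0,1]$. In discrete time, we take one small, possibly inexact, drift step per update of the potential. For any rule that produces smooth, uniformly bounded potentials, we bound the error of the last iterate in terms of the regret of that rule, with constants independent of the dimension. The inner control problem is never solved. Our bounds count gradient evaluations and do not address the cost of each one.
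\end{abstract}

\section{Introduction}
Many neural solvers for optimal transport (OT) train a generator against a potential \cite{korotin,enot}. The ENOT solver of Gushchin, Kolesov, Korotin, Vetrov and Burnaev \cite{enot} does so for entropic OT. Its generator is a diffusion process, and it remains usable when the regularization $\epsilon$ is small. The theory in \cite{enot} is conditional: \emph{if} both duality gaps are small, the learned process is close to the Schr\"odinger bridge. It leaves open whether training gets there. There are reasons for doubt. The inner problem is a stochastic control problem which is not convex in the drift, and the algorithm makes only a few gradient steps on it. An optimal potential need not exist in the class being searched. Moreover, descent--ascent can oscillate forever in other entropically regularized games \cite{mpv}.

\textbf{Contributions.} We prove global convergence of the last iterate for the ENOT game when the drift is updated by its natural gradient in function space (\S\ref{sec:grad}).
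\begin{itemize}[leftmargin=*]
\item We solve the drift equation of the descent--ascent flow in closed form. The lag of the generator behind the potential turns out to act as momentum. For potentials in a smooth universal kernel space, this gives convergence for all marginals of finite cost and every ratio of learning rates. Under moment and entropy assumptions, the flow started at zero converges uniformly as $\epsilon\to0$ (\S\ref{sec:flow}).
\item We analyze the discrete iteration with a single, possibly inexact, drift step per round. If the potentials are smooth and bounded by $R$ and the step is at most $10^{-4}R^{-2}$, the energy of the drift stays bounded without clipping. The error of the \emph{current} process is then controlled by the regret of the potentials (\S\ref{sec:iter}). This covers stochastic gradient ascent in a kernel space and best-responding neural critics (\S\ref{sec:illus}).
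\end{itemize}

\section{Background}
We follow the setting of \cite{enot}; see \cite{leonard} for a survey. We write $\ip{\beta}{\sP}=\int\beta\,d\sP$.

\subsection{Schr\"odinger Bridge (SB)}
Let $\sP_0,\sP_1$ be probability distributions on $\sR^D$ and let $\epsilon>0$. For a drift $f$, let $T_f$ be the law of
\[
dX_t=f(X_t,t)\,dt+\sqrt{\epsilon}\,dW_t,\qquad X_0\sim\sP_0,\qquad t\in[0,1],
\]
and let $\pi_1^f$ be the law of $X_1$. The process with zero drift is denoted by $W^\epsilon$. The SB problem is
\[
\cL^*\defeq\inf\{\KL(T\|W^\epsilon):\ T\text{ has marginals }\sP_0,\sP_1\text{ at }t=0,1\}.
\]
\emph{Throughout the paper we assume that $\cL^*<\infty$.} Then there is a unique minimizer $T^*$. Its law at times $0,1$ is the entropic OT plan, and we denote its drift by $f^*$. We measure the error of a bounded drift $f$ by
\begin{equation}\label{eq:error}
\KL(T^*\|T_f)=\frac1{2\epsilon}\,\E_{T^*}\int_0^1\|f-f^*\|^2dt .
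\end{equation}
By Pinsker's inequality, this controls the total variation error of both the process and the plan.

\subsection{The Saddle Point Problem}
\textbf{Objective.} ENOT seeks $\sup_\beta\inf_f\cL(\beta,T_f)$, where
\[
\cL(\beta,T_f)\defeq\frac1{2\epsilon}\E_{T_f}\int_0^1\|f(X_t,t)\|^2dt+\ip{\beta}{\sP_1-\pi_1^f}.
\]
For bounded $\beta$, the inner problem is solved by the process $T^\beta$ obtained by tilting $W^\epsilon$, conditionally on $X_0$, by $e^{\beta(X_1)}$. Its value is the concave functional
\begin{equation}\label{eq:dual}
J(\beta)\defeq\ip{\beta}{\sP_1}-\int\log\E\, e^{\beta(x+\sqrt\epsilon W_1)}\,d\sP_0(x).
\end{equation}
We write $\Delta(\beta)\defeq\cL^*-J(\beta)\ge0$. This is the outer duality gap of \cite{enot}.

\textbf{Function classes.} Drifts belong to the Banach space $\cF$ of bounded fields on $\sR^D\times[0,1]$ that are uniformly H\"older, with exponent $\frac12$ in $x$ and $\frac14$ in $t$. Potentials belong to $C_b^3$, the bounded functions with three bounded continuous derivatives. Smoothness serves to make the equations below classical. It does not enter our explicit constants.

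We call a reproducing kernel Hilbert space $\cH$ with kernel $\kappa$ \emph{admissible} if $\kappa(y,y)\le1$, the space $\cH$ embeds continuously in $C_b^3$, and every compactly supported continuous function is a uniform limit of elements of $\cH$. The Gaussian kernel is an example \cite{sfl}. We put $\km(\sP)=\int\kappa(y,\cdot)\,d\sP(y)$. Note that $\|\beta\|_\infty\le\|\beta\|_\cH$.

\section{Related Work}
\subsection{Convergence of Schr\"odinger Bridge Solvers}
Rates are known for Sinkhorn's algorithm and its variants \cite{leger,dsb,karimi} and for ascent on the semi-dual problem \cite{genevay,sj}. See also \cite{mirrorflow} for semimartingale transport. In our notation, these methods work with the exact response $T^\beta$, or with an approximation to it, at every step. The online scheme of \cite{sbflow} avoids complete inner solves, but it is based on Markovian fitting rather than on a game. We do not know of an earlier global convergence theorem for simultaneous training of a drift and a potential with general marginals.

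\subsection{Descent--Ascent and Policy Gradients}
Two-sided Polyak--\L ojasiewicz inequalities do not force descent--ascent to converge \cite{mourrat}. Mean-field Langevin descent--ascent is locally stable \cite{seo}, but it can oscillate \cite{mpv}. Natural policy gradients \cite{kakade} converge globally for a fixed reward \cite{agarwal}. For constrained Markov decision processes, their primal--dual version has guarantees for averages over iterations \cite{ding20}. Guarantees for the last iterate have been obtained by adding optimism or by regularizing both players \cite{ding23}. In our problem, time, states and actions are continuous, and the multiplier is an unregularized function whose optimal value need not be attained.

\section{Convergence of the Training}
In \S\ref{sec:grad}, we define the update of the drift. We study the flow in \S\ref{sec:flow} and the discrete iteration in \S\ref{sec:iter}. All proofs are in Appendix~\ref{app:proofs}.

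\subsection{The Natural Gradient}\label{sec:grad}
For $f\in\cF$ and $\beta\in C_b^3$, define
\begin{equation}\label{eq:G}
U(x,t)\defeq\E_{T_f}\Big[\beta(X_1)-\frac1{2\epsilon}\int_t^1\|f\|^2dr\,\Big|\,X_t=x\Big],\qquad
G(\beta,f)\defeq\epsilon\nabla U-f .
\end{equation}
Then $G(\beta,f)\in\cF$. The derivative of $f\mapsto\cL(\beta,T_f)$ in a direction $h$ is $-\frac1\epsilon\E_{T_f}\int h\cdot G\,dt$; see Lemma~\ref{lem:key}. Thus $G$ is the direction of steepest descent for the Fisher metric $\frac1\epsilon\E_{T_f}\int\|h\|^2dt$.

Formula \eqref{eq:G} involves only the \emph{current} diffusion. For differentiable drifts, $G(x,t)$ is the mean, given $X_t=x$, of the descent signal that backpropagation of $\epsilon\cL$ through a trajectory delivers to the drift at time $t$. It can therefore be estimated by least-squares regression. The implementation in \cite{enot} passes the same signal to an optimizer of network weights instead. Our theorems concern the function-space update.

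\subsection{The Descent--Ascent Flow}\label{sec:flow}
Let $s\ge0$ denote training time, and let $a,b>0$ be learning rates. Both players move at once:
\begin{equation}\label{eq:flow}
\partial_sf_s=a\,G(\beta_s,f_s),\qquad \partial_s\beta_s=b\,\big(\km(\sP_1)-\km(\pi_1^{f_s})\big).
\end{equation}
The second equation is gradient ascent on $\cL$ in $\cH$.

\begin{theorem}[Global convergence of the flow]\label{thm:flow}
Let $\cL^*<\infty$, let $\cH$ be admissible, and let $a,b>0$. For every $f_0\in\cF$ and $\beta_0\in\cH$, system \eqref{eq:flow} has a unique solution in $C^1([0,\infty);\cF\times\cH)$, and the following hold.
\begin{enumerate}[(i),leftmargin=*]
\item Put $\theta_s=\int_0^sae^{-a(s-r)}\beta_r\,dr$. With a normalizing factor $Z_s$,
\begin{equation}\label{eq:closed}
\frac{dT_{f_s}}{dW^\epsilon}=\frac{e^{\theta_s(X_1)}}{Z_s(X_0)}\Big(\frac{dT_{f_0}}{dW^\epsilon}\Big)^{e^{-as}}.
\end{equation}
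If $f_0=0$, then $T_{f_s}=T^{\theta_s}$, and $\theta$ solves the heavy ball equation
\begin{equation}\label{eq:hb}
\ddot\theta_s+a\dot\theta_s=ab\,\nabla_\cH J(\theta_s).
\end{equation}
\item $\KL(T^*\|T_{f_s})\to0$ as $s\to\infty$. Moreover, there is $C<\infty$ such that for all $s>0$,
\begin{equation}\label{eq:flowrate}
\KL(T^*\|T_{f_s})\le\inf_{\beta^\circ\in\cH}\Big\{\Delta(\beta^\circ)+\frac{\|\beta^\circ-\beta_0\|_\cH^2}{2bs}\Big\}+\frac Cs .
\end{equation}
If $f_0=0$ and $\beta_0=0$, one may take $C=3\cL^*/(2a)$.
\end{enumerate}
\end{theorem}

A generator started at zero is thus always an exact best response, although to a moving average of the past potentials. The rate is $O(1/s)$ if $\cH$ contains an optimal potential. Convergence also holds if it does not, in which case the game has no saddle point in $\cF\times\cH$.

The algorithm of \cite{enot} removes the factor $1/\epsilon$ from the energy, so its potential network represents a multiple of $\epsilon\beta$. A fixed learning rate for $\epsilon\beta$ corresponds to $b=b_0/\epsilon$. In this normalization, small noise does not slow the flow down.

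\begin{corollary}[Uniformity in the regularization]\label{cor:uniform}
Let $\sP_0,\sP_1$ have finite second moments, and let $\sP_1$ have a density $p$ with $p\log p$ integrable. Fix an admissible $\cH$ and $a,b_0>0$. For each $\epsilon$, run \eqref{eq:flow} with $b=b_0/\epsilon$ from $f_0=0$, $\beta_0=0$. Then
\[
\lim_{s\to\infty}\ \sup_{0<\epsilon\le1}\ \E_{T^*}\int_0^1\|f_s-f^*\|^2dt=0 ,
\]
where $T^*$, $f^*$ and $f_s$ depend on $\epsilon$.
\end{corollary}

\textbf{Relation to static solvers.} Convergence from every initialization fails if the generator is a map $S$ with objective $\int[\frac12|x-S(x)|^2-\beta(S(x))]\,d\sP_0+\ip{\beta}{\sP_1}$. Let $\sP_0=\sP_1$ be uniform on $[-2,-1]\cup[1,2]$, let $S(x)=x-3\operatorname{sign}x$, and let $\beta(y)=3|y|$ near the support. Both gradients vanish, although the optimal map is the identity.

\textbf{Relation to prior works.} The natural policy gradient was interpreted as a Fisher gradient on path space in \cite{bagnell}. For finite decision processes with a fixed reward, its flow is known to pass through solutions of regularized problems \cite{muller}. Primal--dual interpretations of momentum appear in \cite{lanzhou}. Once \eqref{eq:closed} is established, our energy argument follows the classical analysis of the heavy ball \cite{polyak,alvarez}.

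\subsection{Error Bounds via Regret}\label{sec:iter}
We now make one drift step per round:
\begin{equation}\label{eq:iter}
f_{k+1}=f_k+\tau\big(G(\beta_k,f_k)+\xi_k\big),\qquad k=0,1,\dots
\end{equation}
The initial drift $f_0\in\cF$ is deterministic. The potentials $\beta_k\in C_b^3$ may come from any randomized rule that uses the past and the current drift. The random field $\xi_k\in\cF$ is the error made in estimating the gradient. Its \emph{bias} $\bar\xi_k$ is its conditional mean given everything up to and including the choice of $\beta_k$. A plain $\E$ averages over the randomness of training.

We say that the potentials have \emph{regret at most $\rho\ge0$} against a fixed $\beta^\circ\in C_b^3$ if
\begin{equation}\label{eq:regret}
\E\sum_{j<k}\tau(1-\tau)^{k-1-j}\,\ip{\beta^\circ-\beta_j}{\sP_1-\pi_1^{f_j}}\le\rho\qquad\text{for all }k .
\end{equation}
This is a discounted regret for \emph{linear} payoffs, so it is easy to control.

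\begin{theorem}[Error of the last iterate]\label{thm:iter}
Let $\cL^*<\infty$, $R\ge1$ and $0<\tau\le10^{-4}R^{-2}$. Suppose that almost surely, for all $k$,
\begin{equation}\label{eq:bounds}
\|\beta_k\|_\infty\le R,\qquad \|f_0\|_\infty^2\le\epsilon R,\qquad \|\xi_k\|_\infty^2\le\epsilon R .
\end{equation}
Suppose also that one of the following holds for all $k$:
\begin{enumerate}[(a),leftmargin=*]
\item $\E\,\E_{T^*}\int_0^1\|\bar\xi_k\|^2dt\le\epsilon\delta^2$;
\item $\E\,\E_{T_{f_k}}\int_0^1\|\bar\xi_k\|^2dt\le\epsilon\delta^2$, and $\|\bar\xi_k\|_\infty^2\le\epsilon/100$ almost surely.
\end{enumerate}
If the potentials have regret at most $\rho$ against $\beta^\circ$, then for every $k$,
\begin{equation}\label{eq:main}
\E\KL(T^*\|T_{f_k})\le e^{-\tau k/2}\KL(T^*\|T_{f_0})+2\Delta(\beta^\circ)+2\rho+16\delta^2+5000R^2\tau .
\end{equation}
\end{theorem}

The terms account for initialization, approximation, regret, gradient bias and step size. Exact or unbiased gradients have $\delta=0$. Unlike the bound of \cite{enot}, this one does not require either duality gap of the pair $(\beta_k,T_{f_k})$ to be small. The potentials need not converge at all.

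The natural size of $R$ is $1/\epsilon$ (\S\ref{sec:compact}), so it matters that the dependence on $R$ is polynomial. Likelihood ratios between the relevant processes can be as large as $e^{2R}$, and the proof never bounds them.

\textbf{Relation to prior works.} The one-step identity behind the theorem is a version of the performance difference lemma \cite{kl02}, used as in \cite{agarwal}. Evaluating gradients at a running average to turn regret into a last-iterate bound is an idea from online learning \cite{cutkosky}. Here the generator does the averaging by itself. The main new difficulty is that a gradient step on a drift is not an exact mirror step. The discrepancy is quadratic in $G$, and $G$ has no a priori bound. We control it by using a \emph{later iterate} as the comparison process (Lemma~\ref{lem:energy}).

\section{Illustrations}\label{sec:illus}
We apply Theorem~\ref{thm:iter} to three rules for the potential. In this section $f_0=0$, $R\ge1$ and $\tau\le10^{-4}R^{-2}$, and the errors $\xi_k$ satisfy the assumptions of that theorem.

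\subsection{Stochastic Gradient Ascent}
Let $\cH$ be admissible and $\beta_0=0$. In round $k$, draw one fresh target sample $Y_k\sim\sP_1$ and one fresh generated sample $\hat Y_k\sim\pi_1^{f_k}$. Let $\beta_{k+1}$ be the projection of
\[
\beta_k+R\sqrt\tau\,\big(\kappa(Y_k,\cdot)-\kappa(\hat Y_k,\cdot)\big)
\]
onto the ball of radius $R$ in $\cH$.

\begin{corollary}[Kernel potentials]\label{cor:sgd}
For this rule,
\[
\E\KL(T^*\|T_{f_k})\le e^{-\tau k/2}\cL^*+2\inf_{\|\beta\|_\cH\le R}\Delta(\beta)+58R\sqrt\tau+16\delta^2 .
\]
The infimum tends to zero as $R\to\infty$.
\end{corollary}

Thus $O(R^2\gamma^{-2}\log(2+\cL^*/\gamma))$ rounds bring the error within $\gamma\in(0,1)$ of the approximation and bias terms.

\subsection{Neural Critics}
Let $\cB\subset C_b^3$ be a countable class of functions bounded by $R$, such as smooth networks with rational weights and bounded output. It need not be convex. With independent random signs $\sigma_i$, its Rademacher complexity is
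\[
\mathfrak R_n=\sup_{y_1,\dots,y_n}\E\sup_{\beta\in\cB}\frac1n\sum_{i=1}^n\sigma_i\beta(y_i).
\]
In each round, draw $n$ fresh target samples $Y_i$ and $n$ fresh generated samples $\hat Y_i$. Choose $\beta_k\in\cB$ to maximize $\frac1n\sum_i(\beta(Y_i)-\beta(\hat Y_i))$ up to an error $\eta$.

\begin{corollary}[Best-responding critics]\label{cor:critic}
For this rule,
\[
\E\KL(T^*\|T_{f_k})\le e^{-\tau k/2}\cL^*+2\inf_{\beta\in\operatorname{conv}\cB}\Delta(\beta)+2\eta+8\mathfrak R_n+16\delta^2+5000R^2\tau .
\]
\end{corollary}

\textbf{Relation to GANs.} In \cite{enot}, the generator is the fast, inner player, which distinguishes ENOT from a GAN. Corollary~\ref{cor:critic} shows that the GAN order also works. It even replaces $\cB$ by its convex hull in the approximation term.

\subsection{Compactly Supported Marginals}\label{sec:compact}
With an ideal critic, the approximation term can be made explicit.

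\begin{corollary}[Polynomially many steps]\label{cor:compact}
Let $\sP_0,\sP_1$ be supported in a common set of diameter $d$, and let $\sP_1$ have a bounded density $p$. For $\gamma\in(0,1)$, put
\[
h=\log^+\!\big((2\pi\epsilon)^{D/2}\|p\|_\infty\big),\qquad R=1+\frac{d^2}{2\epsilon}+h+\log\frac1\gamma,\qquad \tau=\frac{10^{-4}\gamma}{R^2}.
\]
Let $\xi_k=0$, and let $\beta_k$ be a deterministic maximizer, up to an error $\gamma$, of $\ip{\beta}{\sP_1-\pi_1^{f_k}}$ over $\{\beta\in C_b^3:\|\beta\|_\infty\le R\}$. Then $\KL(T^*\|T_{f_k})\le5\gamma$ for all $k\ge2\cdot10^4R^2\gamma^{-1}\log(2R/\gamma)$.
\end{corollary}

For small $\epsilon$ we have $h=0$, and the number of steps is of order $d^4/(\epsilon^2\gamma)$ up to logarithms. The marginals need not be smooth or log-concave, and their supports need not be connected.

\section{Discussion}
\textbf{Potential impact.} With a diffusion as the generator and natural gradients, the ENOT game needs neither an inner solver nor averaging of generators. The energy term supplies the friction in \eqref{eq:hb}. This suggests fitting each drift update by regression on the backpropagated signal, and spending the remaining effort on the critic.

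\textbf{Limitations.} We do not prove convergence of plain gradient descent or Adam on network weights. The diffusions run in continuous time, so the Euler--Maruyama error of the final sampler is not included. Theorem~\ref{thm:iter} requires some control of the gradient error at points that the current process rarely visits. In high dimension or for small $\epsilon$, such control can be very expensive, so our iteration bounds are not bounds on running time. Only the flow is shown to converge uniformly in $\epsilon$. We do not know whether the restriction $\tau\lesssim R^{-2}$ is sharp.

\appendix
\section{Extended background: Girsanov's formula, regularity and duality}\label{app:background}
Dividing $X$, $f$, $G$ and $\xi$ by $\sqrt\epsilon$ turns the noise level into $1$. It preserves KL divergences, values of potentials and admissibility of the correspondingly rescaled kernel. \emph{We therefore take $\epsilon=1$ and write $W=W^1$, except in \S\ref{app:cor}.}

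We also use processes started from a point $z=(x,t)$ and run on $[t,1]$. A \emph{start} means either such a point or the law $\sP_0$ at time $0$. All processes within one formula have the same start. Time integrals run from the starting time to $1$, and $U_{\mathrm{in}}$ is the value of $U$ at the initial point.

\textbf{Girsanov's formula} \cite{girsanov}. If $\KL(Q\|W)<\infty$, there is an adapted process $v$ such that $dX=v\,dt+dB$, where $B$ is a $Q$-Brownian motion, and $\KL(Q\|W)=\frac12\E_Q\int\|v\|^2$. For $f\in\cF$,
\[
\ell(f)\defeq\log\frac{dT_f}{dW}=\int f\cdot dX-\frac12\int\|f\|^2dt .
\]
Consequently,
\begin{equation}\label{eq:girs}
\KL(Q\|T_f)=\KL(Q\|W)-\E_Q\ell(f)=\frac12\E_Q\int\|v-f\|^2dt .
\end{equation}

\textbf{Schauder's estimate} \cite[Ch.~IV, Theorem 5.1]{lsu}. Let $f,c,q$ be bounded and H\"older as in the definition of $\cF$, and let $\varphi\in C_b^3$. Then the problem
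\[
\partial_tw+\tfrac12\nabla\!\cdot\!\nabla w+f\cdot\nabla w+cw=q,\qquad w(\cdot,1)=\varphi
\]
has a unique solution in the parabolic H\"older space $C_b^{5/2,\,5/4}$. Its norm is at most a constant times the sum of the norms of $q$ and $\varphi$. The constant depends only on $D$ and on bounds for the norms of $f$ and $c$.

Write $\mathsf A=\partial_t+\frac12\nabla\!\cdot\!\nabla$. By the estimate and It\^o's formula, the function $U$ in \eqref{eq:G} is the classical solution of
\begin{equation}\label{eq:pde}
\mathsf AU+f\cdot\nabla U=\tfrac12\|f\|^2,\qquad U(\cdot,1)=\beta .
\end{equation}
Applying the estimate to the difference of two solutions shows that $(\beta,f)\mapsto U$ is Lipschitz on bounded sets. Hence so is $G:C_b^3\times\cF\to\cF$.

\begin{lemma}[Duality]\label{lem:dual}
For bounded $\beta$ and $f\in\cF$, we have $\cL(\beta,T_f)\ge\cL^*-\Delta(\beta)$. If $\cH$ is admissible, then $\inf_{\beta\in\cH}\Delta(\beta)=0$.
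\end{lemma}
\begin{proof}
The Gibbs variational formula, applied conditionally on $X_0$, gives
\[
\sup_T\big\{\E_T\beta(X_1)-\KL(T\|W)\big\}=\int\log\E\,e^{\beta(x+W_1)}d\sP_0(x),
\]
where $T$ ranges over processes starting from $\sP_0$. This proves the first claim.

Let $I(\sP)$ be the SB cost from $\sP_0$ to $\sP$, extended by $+\infty$ to other finite signed measures. It is convex. Its sublevel sets are weakly compact, being continuous images of closed subsets of sublevel sets of $\KL(\cdot\|W)$. The display above computes the convex conjugate of $I$. By the Fenchel--Moreau theorem, $\cL^*=I(\sP_1)=\sup J(\beta)$ over bounded continuous $\beta$. Cutoffs and dominated convergence reduce the supremum to compactly supported $\beta$. Finally, $|J(\beta)-J(\beta')|\le2\|\beta-\beta'\|_\infty$, so we may pass to $\cH$.
\end{proof}

\section{Proofs}\label{app:proofs}
In \S\ref{app:identity}, we derive the identity on which both theorems rest. In \S\ref{app:stability}, we show that the discrete iterates have bounded energy. We prove the theorems in \S\ref{app:main} and their corollaries in \S\ref{app:cor}.

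\subsection{The gradient as a change of likelihood}\label{app:identity}
\begin{lemma}[Performance difference]\label{lem:key}
Let $f\in\cF$, $\beta\in C_b^3$ and $g=G(\beta,f)$. For any start, and any $Q$ with $\KL(Q\|W)<\infty$ and drift $v$,
\begin{equation}\label{eq:key}
\E_Q\int(v-f)\cdot g\,dt=\KL(Q\|T_f)-\KL(Q\|W)+\E_Q[\beta(X_1)-U_{\mathrm{in}}].
\end{equation}
For the start $\sP_0$ and $Q=T^*$, the right side equals $\KL(T^*\|T_f)-\cL^*+\cL(\beta,T_f)$.
\end{lemma}
\begin{proof}
It\^o's formula and \eqref{eq:pde} give
\begin{equation}\label{eq:ito}
\beta(X_1)-U_{\mathrm{in}}=\int\nabla U\cdot(dX-f\,dt)+\frac12\int\|f\|^2dt .
\end{equation}
Since $g=\nabla U-f$, this can be rewritten as
\[
\int g\cdot(dX-f\,dt)=\beta(X_1)-U_{\mathrm{in}}-\ell(f).
\]
Take expectations under $Q$, using that $g$ is bounded, and apply \eqref{eq:girs}. For the last claim, note that $\ip{U(\cdot,0)}{\sP_0}=\ip{\beta}{\pi_1^f}-\KL(T_f\|W)$.
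\end{proof}

For $Q=T_{f'}$, identity \eqref{eq:key} reads
\[
\cL(\beta,T_{f'})-\cL(\beta,T_f)=\KL(T_{f'}\|T_f)-\E_{T_{f'}}\int(f'-f)\cdot g\,dt.
\]
This gives the directional derivative stated in \S\ref{sec:grad}.

Now consider the iteration \eqref{eq:iter}. Let $U_j$ and $g_j$ correspond to $(\beta_j,f_j)$, and put $K_j(Q)=\KL(Q\|T_{f_j})$. Expanding the square in \eqref{eq:girs} and using \eqref{eq:key}, we obtain the exact recursion
\begin{equation}\label{eq:rec}
K_{j+1}(Q)=(1-\tau)K_j(Q)+\tau\Big(\KL(Q\|W)+\E_Q[U_{j,\mathrm{in}}-\beta_j(X_1)]+r_j(Q)\Big),
\end{equation}
where
\begin{equation}\label{eq:rem}
r_j(Q)\defeq-\E_Q\int(v-f_j)\cdot\xi_j\,dt+\frac\tau2\,\E_Q\int\|g_j+\xi_j\|^2dt .
\end{equation}
It holds for each realization of the training randomness. In particular, $Q$ may depend on that realization.

\subsection{Stability of the iterates}\label{app:stability}
We write $\E_f^z$ for the expectation under the diffusion with drift $f$ started from $z$. We will use the entropy inequality $\E_QF\le\KL(Q\|T)+\log\E_Te^F$. The first part of the next lemma is Khas'minskii's lemma \cite{khas}.

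\begin{lemma}[Change of measure]\label{lem:transfer}
Let $q\ge0$ be bounded and measurable, and let $A=\int q(X_t,t)\,dt$. Suppose that $\E_f^zA\le m$ for all $z$, where $m>0$. Then $\E_f^zA^n\le n!\,m^n$ for all $z$ and $n$. Moreover, for any start and any $Q$,
\[
\E_QA\le2m\big(\KL(Q\|T_f)+1\big).
\]
\end{lemma}
\begin{proof}
Write $A^n$ as $n!$ times an integral over ordered times. Integrate out the last time using the Markov property, and repeat. This gives the moment bound, and hence $\E_{T_f}e^{A/(2m)}\le2$. Now apply the entropy inequality to $F=A/(2m)$.
\end{proof}

\begin{lemma}[The energy stays bounded]\label{lem:energy}
Assume \eqref{eq:bounds}, $R\ge1$ and $\tau\le10^{-4}R^{-2}$, and put $\Gamma=2500R^2$. Then for every $n$,
\begin{equation}\label{eq:energy}
\sup_z\E_{f_n}^z\,\frac12\int\|f_n\|^2dt\le26R .
\end{equation}
Moreover, for any start and any $Q$ with $\KL(Q\|W)<\infty$,
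\begin{align}
\frac12\E_Q\int\|g_n+\xi_n\|^2dt&\le\Gamma\,(K_n(Q)+1),\label{eq:gradbound}\\
K_n(Q)&\le2\KL(Q\|W)+9R .\label{eq:Kbound}
\end{align}
\end{lemma}
\begin{proof}
\underline{Part 1: \eqref{eq:energy} at index $j$ implies \eqref{eq:gradbound} at index $j$.}
Put $M=26R$ and $A=\frac12\int\|f_j\|^2$. By \eqref{eq:ito}, It\^o's isometry and Lemma~\ref{lem:transfer},
\[
\E^z_{f_j}\int\|\nabla U_j\|^2dt=\operatorname{Var}^z_{f_j}\big(\beta_j(X_1)-A\big)\le(R+\sqrt2M)^2 .
\]
Minkowski's inequality then gives
\[
\Big(\E^z_{f_j}\int\|g_j+\xi_j\|^2dt\Big)^{1/2}\le R+\sqrt2M+\sqrt{2M}+\sqrt R\le50R .
\]
Apply Lemma~\ref{lem:transfer} with $q=\|g_j+\xi_j\|^2$ and $m=\Gamma$.

\underline{Part 2: \eqref{eq:energy} at all $j<n$ implies \eqref{eq:Kbound} at all $j\le n$.}
By the Cauchy--Schwarz inequality, the first term of \eqref{eq:rem} has absolute value at most $\sqrt{2RK_j}\le K_j/4+2R$. Since $\tau\Gamma\le1/4$, Part 1 yields, for $j<n$,
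\begin{equation}\label{eq:rbound}
-\tfrac14K_j(Q)-2R\ \le\ r_j(Q)\ \le\ \tfrac12K_j(Q)+\tfrac94R .
\end{equation}
We also have $U_j\le R$ and $-\beta_j\le R$. Hence \eqref{eq:rec} gives
\[
K_{j+1}(Q)\le(1-\tau/2)K_j(Q)+\tau\big(\KL(Q\|W)+\tfrac{17}4R\big).
\]
By \eqref{eq:girs}, $K_0(Q)\le2\KL(Q\|W)+R$. The bound \eqref{eq:Kbound} follows for all $j\le n$.

\underline{Part 3: induction for \eqref{eq:energy}.}
The case $n=0$ follows from \eqref{eq:bounds}. Assume \eqref{eq:energy} for all $j<n$, and fix a starting point $z$. Put $T=T_{f_n}$ and $c=\KL(T\|W)$. This is the energy to be bounded, and it is finite because $f_n$ is bounded.

We write \eqref{eq:rec} for $Q=T$ and for $Q=W$, and subtract. The term $U_j(z)$ cancels. With $S_j=K_j(T)-K_j(W)$, we get for $j<n$
\[
S_{j+1}\ge(1-\tau)S_j+\tau\big(c-2R+r_j(T)-r_j(W)\big).
\]
Part 2 gives $K_j(T)\le2c+9R$ and $K_j(W)\le9R$. By \eqref{eq:rbound},
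\[
r_j(T)\ge-\tfrac12c-\tfrac{17}4R,\qquad r_j(W)\le\tfrac{27}4R .
\]
Therefore $S_{j+1}\ge(1-\tau)S_j+\tau(c/2-13R)$.

Next, \eqref{eq:girs} gives $c\le2K_0(T)+R$ and $K_0(W)\le R/2$, so $S_0\ge c/2-R$. It follows that $S_n\ge c/2-13R$. But $K_n(T)=0$ by the choice of $T$, so $S_n\le0$. Thus $c\le26R$.
\end{proof}

\subsection{Proofs of main results}\label{app:main}
\begin{proof}[Proof of Theorem~\ref{thm:flow}]
\underline{Part 1: local solution.}
By Pinsker's inequality and \eqref{eq:girs},
\[
\|\km(\pi_1^f)-\km(\pi_1^{f'})\|_\cH\le\sqrt{2\KL(T_f\|T_{f'})}\le\|f-f'\|_\infty .
\]
Together with Appendix~\ref{app:background}, this shows that the vector field in \eqref{eq:flow} is Lipschitz on bounded subsets of $\cF\times\cH$. There is thus a unique maximal solution, and it is global if it stays bounded on bounded intervals. Since $\|\km(\sP)\|_\cH\le1$, both $\|\beta_s\|_\cH$ and $\|\theta_s\|_\cH$ are at most $\|\beta_0\|_\cH+2bs$.

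\underline{Part 2: closed form.}
Let $U_s,g_s$ correspond to $(\beta_s,f_s)$. Put $\lambda=e^{-as}$, $F=\|f_0\|_\infty$ and
\[
u_s=\int_0^sae^{-a(s-r)}U_r\,dr .
\]
Then $u_s(\cdot,1)=\theta_s$. Integrating $\partial_sf_s=a(\nabla U_s-f_s)$ gives $f_s=\lambda f_0+\nabla u_s$. Consider the residual
\[
N_s=\mathsf Au_s+\tfrac12\|f_s\|^2-\tfrac\lambda2\|f_0\|^2 .
\]
By \eqref{eq:pde}, $\mathsf AU_s=-\frac12\|f_s\|^2-f_s\cdot g_s$. Hence
\[
\partial_sN_s=a\big(\mathsf AU_s-\mathsf Au_s+f_s\cdot g_s+\tfrac\lambda2\|f_0\|^2\big)=-aN_s .
\]
Since $N_0=0$, we have $N_s=0$ for all $s$. Equivalently, $w=e^{u_s}$ solves the linear problem
\[
\mathsf Aw+\lambda f_0\cdot\nabla w-\tfrac12\lambda(1-\lambda)\|f_0\|^2w=0,\qquad w(\cdot,1)=e^{\theta_s}.
\]
The Feynman--Kac formula gives
\begin{equation}\label{eq:ulower}
u_s\ge-\|\theta_s\|_\infty-F^2/8 .
\end{equation}
With Schauder's estimate for $w$, this bounds $f_s=\lambda f_0+\nabla w/w$ in $\cF$ on bounded intervals of $s$. So the solution is global.

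It\^o's formula for $u_s$ and the equation $N_s=0$ give
\begin{equation}\label{eq:loglik}
\ell(f_s)=\theta_s(X_1)-u_s(X_0,0)+\lambda\,\ell(f_0),
\end{equation}
which is \eqref{eq:closed}. Also $\dot\theta_s=a(\beta_s-\theta_s)$, so
\begin{equation}\label{eq:second}
\ddot\theta_s+a\dot\theta_s=ab\,\big(\km(\sP_1)-\km(\pi_1^{f_s})\big).
\end{equation}
If $f_0=0$, then $T_{f_s}=T^{\theta_s}$. Differentiating \eqref{eq:dual} identifies the right side as $ab\nabla_\cH J(\theta_s)$. This proves (i).

\underline{Part 3: the time average of the error.}
Put $e_s=\KL(T^*\|T_{f_s})$. Differentiating \eqref{eq:error} and using Lemma~\ref{lem:key}, we get
\begin{equation}\label{eq:edot}
\dot e_s=a\big(\cL^*-\cL(\beta_s,T_{f_s})-e_s\big).
\end{equation}
Fix $\beta^\circ\in\cH$. Since $\cL$ is affine in $\beta$, Lemma~\ref{lem:dual} gives
\[
\frac d{ds}\Big(\frac{e_s}a+\frac{\|\beta_s-\beta^\circ\|_\cH^2}{2b}\Big)=\cL^*-\cL(\beta^\circ,T_{f_s})-e_s\le\Delta(\beta^\circ)-e_s .
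\]
Hence
\begin{equation}\label{eq:avg}
\int_0^se_r\,dr\le s\Delta(\beta^\circ)+\frac{e_0}a+\frac{\|\beta_0-\beta^\circ\|_\cH^2}{2b}.
\end{equation}

\underline{Part 4: the last iterate.}
By \eqref{eq:girs}, $\cL^*-e_s=\E_{T^*}\ell(f_s)$ and $\KL(T_{f_s}\|W)=\E_{T_{f_s}}\ell(f_s)$. We substitute these and \eqref{eq:loglik} into \eqref{eq:edot}. The terms $u_s(X_0,0)$ cancel, and we obtain
\[
\dot e_s=-\ip{\dot\theta_s}{\sP_1-\pi_1^{f_s}}+p_s,\qquad p_s\defeq ae^{-as}\big(\E_{T^*}\ell(f_0)-\E_{T_{f_s}}\ell(f_0)\big).
\]
Let $V_s=\|\dot\theta_s\|_\cH^2/(2ab)$ and $H_s=e_s+V_s$. By \eqref{eq:second},
\begin{equation}\label{eq:H}
\dot H_s=-2aV_s+p_s .
\end{equation}

To bound $p_s$, note that $|\E_Q\ell(f_0)|\le\KL(Q\|W)+F^2$ for every $Q$. It\^o's formula under $T_{f_s}$ and the equation $N_s=0$ give
\[
\E_{T_{f_s}}[\theta_s(X_1)-u_s(X_0,0)]=\frac12\E_{T_{f_s}}\int\big(\|\nabla u_s\|^2+\lambda(1-\lambda)\|f_0\|^2\big)dt .
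\]
By \eqref{eq:ulower}, it follows that
\[
\KL(T_{f_s}\|W)\le\E_{T_{f_s}}\int\|\nabla u_s\|^2dt+F^2\le4\|\theta_s\|_\infty+\tfrac54F^2.
\]
By Part 1, $|p_s|=O((1+s)e^{-as})$.

Since $H\ge0$, equation \eqref{eq:H} gives $\int_0^\infty V_r\,dr\le(H_0+\int_0^\infty|p_r|\,dr)/(2a)$. It also gives
\[
se_s\le sH_s=\int_0^s(H_r+r\dot H_r)\,dr\le\int_0^se_r\,dr+\int_0^\infty V_r\,dr+\int_0^\infty r|p_r|\,dr .
\]
Together with \eqref{eq:avg}, this proves \eqref{eq:flowrate} with
\[
C=\frac{e_0}a+\frac{H_0}{2a}+\int_0^\infty\Big(r+\frac1{2a}\Big)|p_r|\,dr .
\]
If $f_0=0$ and $\beta_0=0$, then $p=0$ and $H_0=e_0=\cL^*$, so $C=3\cL^*/(2a)$. Finally, \eqref{eq:flowrate} and Lemma~\ref{lem:dual} give $\limsup_{s\to\infty}e_s\le\inf_\cH\Delta=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iter}]
Put $e_k=K_k(T^*)$ and $y_k=\cL^*-\cL(\beta_k,T_{f_k})$. Both are bounded random variables by Lemma~\ref{lem:energy}. For $Q=T^*$, recursion \eqref{eq:rec} reads
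\[
e_{k+1}=(1-\tau)e_k+\tau y_k+\tau r_k(T^*).
\]

\underline{Part 1: the remainder.}
By \eqref{eq:gradbound}, the second term of $r_k(T^*)$ is at most $e_k/4+\tau\Gamma$. In the expectation of the first term, we may replace $\xi_k$ by $\bar\xi_k$. With $A=\int\|\bar\xi_k\|^2dt$, the resulting term is at most
\[
\sqrt{2e_k\,\E_{T^*}A}\le e_k/8+4\,\E_{T^*}A .
\]
In case (a), its expectation is at most $\E e_k/8+4\delta^2$. In case (b), we have $0\le100A\le1$. The entropy inequality and the bound $e^x\le1+2x$ on $[0,1]$ then give
\[
\E_{T^*}A\le e_k/100+2\,\E_{T_{f_k}}A .
\]
In both cases, we conclude that
\[
\E r_k(T^*)\le\tfrac12\E e_k+\omega,\qquad \omega\defeq8\delta^2+\tau\Gamma .
\]

\underline{Part 2: the recursion.}
Define $m_0=0$ and $m_{k+1}=(1-\tau)m_k+\tau\E y_k$. By Lemma~\ref{lem:dual},
\[
y_j\le\Delta(\beta^\circ)+\ip{\beta^\circ-\beta_j}{\sP_1-\pi_1^{f_j}} .
\]
The weights in \eqref{eq:regret} sum to at most $1$, so $m_k\le\bar m\defeq\Delta(\beta^\circ)+\rho$ for all $k$. Put $d_k=\E e_k-m_k$. Then
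\[
d_{k+1}\le(1-\tau)d_k+\tfrac\tau2(d_k+m_k)+\tau\omega\le(1-\tfrac\tau2)d_k+\tfrac\tau2(\bar m+2\omega).
\]
Thus $d_k\le(1-\tau/2)^ke_0+\bar m+2\omega$. It follows that $\E e_k\le e^{-\tau k/2}e_0+2\bar m+2\omega$, which is \eqref{eq:main}.
\end{proof}

\subsection{Proofs of the corollaries}\label{app:cor}
Here we return to general $\epsilon$ and write $c(x,y)=\frac12\|x-y\|^2$. We use the standard reduction of SB to entropic OT \cite{leonard}. If the second moments are finite and $\sP_1$ has a density $p$ with $p\log p$ integrable, then
\begin{equation}\label{eq:static}
\epsilon\cL^*=\inf_\pi\Big\{\int c\,d\pi+\epsilon\KL(\pi\|\sP_0\otimes\sP_1)\Big\}+\epsilon\int\log\big((2\pi\epsilon)^{D/2}p\big)\,d\sP_1,
\end{equation}
where the infimum is over couplings of $\sP_0$ and $\sP_1$.

\begin{proof}[Proof of Corollary~\ref{cor:uniform}]
The infimum in \eqref{eq:static} is finite and concave in $\epsilon$, hence continuous for $\epsilon>0$. As $\epsilon\to0$, it tends to the unregularized cost $\mathrm{OT}$. To see this, take an optimal coupling and a finite partition of $\sR^D$. Inside each pair of cells, replace the coupling by the product of the conditional marginals, keeping the mass. The new coupling has finite KL divergence from $\sP_0\otimes\sP_1$. Under it, $\E[X\cdot Y]$ is the original expectation of the inner product of the cell means. Along refining partitions that generate the Borel sets, the cell means converge in $L^2$, so the cost tends to $\mathrm{OT}$. Thus $\epsilon\cL^*$ extends continuously to $[0,1]$.

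For $u\in\cH$, put $\Phi_u(\epsilon)=\epsilon\Delta(u/\epsilon)$. Since $u$ is bounded and continuous, Laplace's method and dominated convergence in \eqref{eq:dual} show that $\Phi_u$ extends continuously to $[0,1]$, with
\[
\Phi_u(0)=\mathrm{OT}-\ip{u}{\sP_1}-\ip{u^c}{\sP_0},\qquad u^c(x)=\inf_y\{c(x,y)-u(y)\}.
\]
For $\epsilon>0$, Lemma~\ref{lem:dual} gives $\inf_{u\in\cH}\Phi_u(\epsilon)=0$. The same holds at $\epsilon=0$. Indeed, by Kantorovich duality \cite[Theorem 5.10]{villani}, the infimum of the displayed expression over bounded continuous $u$ is zero. The approximation argument of Lemma~\ref{lem:dual} then applies, because $|u^c|\le\|u\|_\infty$ and the infimum defining $u^c(x)$ is attained within distance $2\|u\|_\infty^{1/2}$ of $x$.

Fix $\gamma>0$. The relatively open sets $\{\Phi_u<\gamma\}$ cover $[0,1]$, so finitely many of them do. Let $B$ be the largest $\cH$-norm of the corresponding functions $u$. Taking $\beta^\circ=u/\epsilon$ in \eqref{eq:flowrate} and using \eqref{eq:error}, we get for all $\epsilon\in(0,1]$
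\[
\frac12\E_{T^*}\int_0^1\|f_s-f^*\|^2dt\le\gamma+\frac{B^2}{2b_0s}+\frac{3\sup_{0<\epsilon\le1}\epsilon\cL^*}{2as}.
\]
Let $s\to\infty$ and then $\gamma\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sgd}]
We use the standard analysis of online gradient ascent \cite{zinkevich}. Fix $\beta^\circ$ with $\|\beta^\circ\|_\cH\le R$. Put $\sigma=R\sqrt\tau$ and $d_j=\E\|\beta_j-\beta^\circ\|_\cH^2\le4R^2$. The stochastic gradient is unbiased and has norm at most $2$, and the projection is nonexpansive. Hence
\[
\E\ip{\beta^\circ-\beta_j}{\sP_1-\pi_1^{f_j}}\le\frac{d_j-d_{j+1}}{2\sigma}+2\sigma .
\]
The weights $w_j=\tau(1-\tau)^{k-1-j}$ increase to $\tau$ and sum to at most $1$. Summation by parts gives $\sum_{j<k}w_j(d_j-d_{j+1})\le4R^2\tau$. Therefore \eqref{eq:regret} holds with $\rho=2R^2\tau/\sigma+2\sigma=4R\sqrt\tau$. Apply Theorem~\ref{thm:iter}, and note that $5000R^2\tau\le50R\sqrt\tau$. The last claim is Lemma~\ref{lem:dual}.
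\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:critic}]
Condition on the history before the samples of round $k$ are drawn. Put $\Lambda=\sP_1-\pi_1^{f_k}$, and let $\hat\Lambda$ be its empirical version. For $\beta^\circ\in\operatorname{conv}\cB$, we have $\ip{\beta^\circ-\beta_k}{\hat\Lambda}\le\eta$. Hence
\[
\ip{\beta^\circ-\beta_k}{\Lambda}\le\eta+\ip{\beta^\circ}{\Lambda-\hat\Lambda}+\sup_{\beta\in\cB}\ip{\beta}{\hat\Lambda-\Lambda}.
\]
The middle term has mean zero. By symmetrization, applied to each of the two samples, the last term has mean at most $4\mathfrak R_n$. Apply Theorem~\ref{thm:iter} with $\rho=\eta+4\mathfrak R_n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:compact}]
Taking the product coupling in \eqref{eq:static} gives $\cL^*\le d^2/(2\epsilon)+h\le R$. Since $c$ is bounded on the supports, the entropic plan has density $e^{(\varphi(x)+\psi(y)-c(x,y))/\epsilon}$ with respect to $\sP_0\otimes\sP_1$, where $\varphi,\psi$ are bounded and
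\[
\psi(y)=-\epsilon\log\int e^{(\varphi(x)-c(x,y))/\epsilon}d\sP_0(x);
\]
see \cite{nutz}. As $0\le c\le d^2/2$, we may normalize so that $0\le\psi\le d^2/2$ on the support of $\sP_1$.

Put $\beta^*=\psi/\epsilon+\log((2\pi\epsilon)^{D/2}p)$, with value $-\infty$ where $p=0$. Then $\beta^*\le R$. For $x$ in the support of $\sP_0$,
\[
Z(x)\defeq\E\,e^{\beta^*(x+\sqrt\epsilon W_1)}=\int e^{(\psi(y)-c(x,y))/\epsilon}d\sP_1(y)\ge e^{-d^2/(2\epsilon)} .
\]
The plan has density $e^{\beta^*(y)}/Z(x)$ with respect to the endpoint law of $W^\epsilon$. Therefore $\cL^*=\ip{\beta^*}{\sP_1}-\ip{\log Z}{\sP_0}$.

Replacing $\beta^*$ by $\max(\beta^*,-R)$ does not decrease the first term, and it increases $Z$ by at most $e^{-R}$. The truncated potential thus has gap at most $e^{-R+d^2/(2\epsilon)}\le\gamma/e$. Its mollifications lie in $C_b^3$, are bounded by $R$, and converge Lebesgue almost everywhere. By dominated convergence, one of them satisfies $\Delta(\beta^\circ)\le\gamma$.

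The regret against $\beta^\circ$ is at most $\gamma$. Theorem~\ref{thm:iter} gives
\[
\KL(T^*\|T_{f_k})\le Re^{-\tau k/2}+2\gamma+2\gamma+\gamma/2 .
\]
For the stated values of $k$, the first term is at most $\gamma/2$.
\end{proof}

\end{document}
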